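# Differentially Private Learning of Single-Index Models at the Optimal Dimension-Free Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study differentially private learning of single-index models, where $\mathbb E[y|x]=\sigma(\langle w^*,x\rangle)$ and both the vector $w^*$ and the monotone $G$-Lipschitz link $\sigma$ are unknown. The features are only assumed to be bounded. In the first part, we give a one-pass $(\epsilon,\delta)$-DP algorithm that outputs a single-index model with excess population risk $\tilde O(G/\sqrt n+G^{4/3}/(n\epsilon)^{2/3})$. In high dimension this is optimal up to logarithmic factors, even among algorithms that are told the link. With the noise removed, it improves the $n^{-1/4}$ rate known for Isotron-type learners to $n^{-1/2}$.

In the second part, we drop all assumptions on how the labels are generated. We compute in polynomial time one private predictor that can be post-processed to minimize the matching loss of every monotone link. It attains the optimal dimension-free rate for all Lipschitz constants simultaneously. Finally, we apply the first result to two-layer networks whose output activation is unknown.

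## I. Introduction

Models trained on medical, financial or social data can leak the records they were trained on, and differential privacy (DP) [2] is the standard guarantee against this. Its cost in accuracy usually grows with the dimension. Generalized Linear Models (GLMs) are an important exception. For a well-specified GLM with a known monotone Lipschitz link, Shen, Wang, Xiang, Ying and Wang [1] obtain excess squared risk $\tilde O(n^{-1/2}+(n\epsilon)^{-2/3})$ in any dimension, although this risk is non-convex. They bound it by a convex surrogate built from the link. They then observe that a random perturbation of the index $\langle w,x\rangle$, caused in their case by a random projection, costs only its *mean square*.

A link is rarely known in advance. When it has to be learned as well, the model is called a Single-Index Model (SIM), and two difficulties appear. First, the surrogate depends on the link, so there is no fixed convex loss to give to a private optimizer. Second, the classical remedy is not known to be optimal even without privacy. The Isotron [4], [5] refits the link at each step, and its best published dimension-free rate is $n^{-1/4}$ [5], [6], against a lower bound of $n^{-1/2}$. This raises the question we settle here: *what does it cost a private learner not to know the link?*

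For dimension-free rates, the cost is at most logarithmic. We show that the mean-square principle of [1] survives an unknown link, and that it holds even for perturbations correlated with the learner. We can therefore apply it to the privacy noise itself. Our contributions are as follows.

1. For well-specified SIMs, we give a one-pass $(\epsilon,\delta)$-DP algorithm with excess risk $\tilde O\big(\frac{G}{\sqrt n}+\frac{G^{4/3}}{(n\epsilon)^{2/3}}\big)$ (Theorem 1). Its output is a SIM with a $G$-Lipschitz link. The bound is tight in $G$, $n$ and $\epsilon$ (Theorem 3).

2. For misspecified models, we give a polynomial-time private *omnipredictor*. A single release yields excess matching loss $\tilde O\big(\frac1{\sqrt n}+\min\{\frac{G^{1/3}}{(n\epsilon)^{2/3}},\frac1{\sqrt{n\epsilon}}\}\big)$ for every $G\in[1,\infty]$ and every monotone $G$-Lipschitz link (Theorem 2 and Corollary 1). For each $G$, this rate is unavoidable for one fixed link.

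3. For two-layer networks, we remove the assumption in [1] that the output activation is known, and we improve both the privacy term and the approximation term (Corollary 2).

The proofs are given in the Appendix.

## II. Related Work

**Private GLMs.** Dimension-free bounds for convex generalized linear losses appear in [11], [12]. Arora et al. [3] established the privacy terms $(n\epsilon)^{-1/2}$ for Lipschitz losses and $(n\epsilon)^{-2/3}$ for smooth losses. Their analysis already charges a random projection quadratically, and [1] carries this over to non-convex GLMs. Kernel versions are studied in [13]. All of these algorithms take the loss or the link as input. We know of no earlier distribution-free private rates for SIMs or for their omnipredictors.

**SIMs and omniprediction.** Kakade et al. [5] analyze a Lipschitz variant of the Isotron [4] and obtain $\tilde O(\min\{(G^2/n)^{1/4},(dG^2/n)^{1/3}\})$. Rakhlin et al. [14] prove online learnability non-constructively. Omnipredictors were introduced in [7] and derived from calibration and multiaccuracy in [8].

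The closest non-private work is by Hu, Tian and Yang [6]. They build omnipredictors out of SIMs with error $\alpha$ from $\tilde O(\min\{G^2/\alpha^4,\,G/\alpha^3+d/\alpha^2\})$ samples, and they reach a dimension-free $\alpha^{-2}$ only for bi-Lipschitz links. The quantity $(p-y)(\sigma^{-1}(p)-\langle w,x\rangle)$ that we control is their *omnigap*. General-purpose methods [9] reach the exponent $\alpha^{-2}$ by running online learners on calibration and multiaccuracy tests, a pairing that we also use. Their outputs are neither private nor SIMs. The number of linear scores that an omnipredictor needs is studied in [10].

**Techniques we borrow.** Optimizing over the inverse link appears in [16], and predicting with a root of the current test function is defensive forecasting [17]. We use the tree mechanism [18], [19] as in private follow-the-regularized-leader [20], [21], and we compare with noise-free virtual iterates as in [22]. The link update in Section IV-B follows the pattern of mirror-prox [23], with regularized dual averaging [24] as its inner loop.

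## III. Preliminaries

The dataset $D=\{(x_i,y_i)\}_{i=1}^n$ is drawn i.i.d. from a distribution $\mathcal P$ on $\{x\in\mathbb R^d:\|x\|_2\le1\}\times[0,1]$. Throughout, $n\ge4$, $1/n\le\epsilon\le1$ and $0<\delta\le1/e$. We write $\mathbb E_{\mathcal P}$ for expectation over a fresh sample, and $\|f\|_{\mathcal P}^2=\mathbb E_{\mathcal P}f^2$. The notation $\tilde O$ hides powers of $\log n$ and $\log\frac1\delta$. We fix
$$K=\lceil\sqrt n\,\rceil,\qquad L=\lfloor\log_2(4n)\rfloor+1,\qquad \tau=\frac{26L\sqrt{\log(1/\delta)}}{\epsilon}.$$

**Definition 1 (DP [2]).** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(D)\in S]\le e^\epsilon\Pr[\mathcal A(D')\in S]+\delta$ for every event $S$ and all neighboring $D,D'$, that is, all datasets differing in one record.

**Lemma 1 (Adaptive Gaussian releases [25]).** Suppose an algorithm releases vectors $v_r+\mathcal N(0,\tau^2I)$ in sequence, where $v_r$ depends on the data and on the earlier releases. Suppose that for each neighboring pair there are numbers $\Delta_r$ with $\sum_r\Delta_r^2\le\Delta^2$ such that, for any fixed earlier releases, $v_r$ changes by at most $\Delta_r$ in $\ell_2$. Then the transcript is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP with $\rho=\Delta^2/(2\tau^2)$. In particular, it is $(\epsilon,\delta)$-DP if $\Delta^2\le148L^2$.

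**Definition 2 (Tree mechanism [18], [19]).** A dyadic interval is a set $\{i2^l+1,\dots,(i+1)2^l\}$. Let $\mathcal I(k)$ be the partition of $\{1,\dots,k\}$ into dyadic intervals given by the binary expansion of $k$. For $v\in\mathbb R^m$ with $m\le4n$, call $v_k-v_{k-1}$ its increments, where $v_0=0$. The mechanism releases the sum of the increments over each dyadic interval, plus independent $\mathcal N(0,\tau^2)$ noise. Then $\mathrm{Tree}(v)_k$ is the sum of the releases over $\mathcal I(k)$.

Thus $\mathrm{Tree}(v)-v$ is a centered Gaussian vector, independent of $v$, with coordinate variances at most $L\tau^2$. If the increments change by $\Delta$ in $\ell_1$, the vector of dyadic sums changes by at most $\sqrt L\Delta$ in $\ell_2$.

**Definition 3 (Links and matching losses).** For $G\ge1$, let $\mathcal S_G$ be the set of non-decreasing $G$-Lipschitz maps $\mathbb R\to[0,1]$, and let $\mathcal S_\infty$ be the set of all non-decreasing maps $\mathbb R\to[0,1]$. The matching loss of $\sigma$, which is the surrogate used in [1], [5], is $\ell_\sigma(z,y)=\int_0^z(\sigma(s)-y)\,ds$. For a predictor $f$, put
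$$\mathrm{Reg}_\sigma(f)=\mathbb E_{\mathcal P}\ell_\sigma(f(x),y)-\min_{\|w\|_2\le1}\mathbb E_{\mathcal P}\ell_\sigma(\langle w,x\rangle,y).$$

For $\sigma\in\mathcal S_G$ and all $z,z'$,
$$\min\Big\{\int_z^{z'}(\sigma(s)-\sigma(z))\,ds,\ \int_z^{z'}(\sigma(z')-\sigma(s))\,ds\Big\}\ge\frac{(\sigma(z')-\sigma(z))^2}{2G}.\tag{1}$$
Indeed, each integral is the area under a non-negative $G$-Lipschitz function that runs between $0$ and $|\sigma(z')-\sigma(z)|$.

**Lemma 2 (Standard facts from online learning).**

(a) If $\bar w_t=-\eta\sum_{s<t}a_s$ and $S=\sum_ta_t$, then for every $v$,
$$\sum_t\langle a_t,\bar w_t-v\rangle=\frac\eta2\sum_t\|a_t\|_2^2-\frac\eta2\|S\|_2^2-\langle S,v\rangle\le\frac\eta2\sum_t\|a_t\|_2^2+\frac{\|v\|_2^2}{2\eta}.$$

(b) If $b_t\in\mathbb R^m$ and $\bar q_t=\mathrm{softmax}(\eta\sum_{s<t}b_s)$, then $\sum_t\langle b_t,q-\bar q_t\rangle\le\frac{\log m}\eta+\frac\eta2\sum_t\|b_t\|_\infty^2$ for every probability vector $q$.

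(c) $\|\mathrm{softmax}(v)-\mathrm{softmax}(v')\|_1\le\|v-v'\|_\infty$.

## IV. Private Single-Index Models

### A. Well-specified Model

We measure utility by the squared risk $L_{\mathcal P}(h)=\mathbb E_{\mathcal P}(h(x)-y)^2$. With Section V in mind, we allow an error inside the link.

**Assumption 1.** $\mathbb E[y|x]=\sigma(f(x))$ for an unknown $\sigma\in\mathcal S_G$ and an unknown $f$ with values in $[-1,1]$. Moreover, $\|f-\langle w^*,\cdot\rangle\|_{\mathcal P}\le M$ for some $\|w^*\|_2\le1$.

A SIM is the case $M=0$. A bound $\|w^*\|_2\le W$ is handled by replacing $G$ with $GW$. We place no lower bound on the slope of $\sigma$.

The relation $p=\sigma(\langle w,x\rangle)$ can be written as $\sigma^{-1}(p)-\langle w,x\rangle=0$, which is linear in the pair $(\sigma^{-1},w)$. We therefore learn the inverse link. For $p\in[0,1]$ and $k=0,\dots,K+1$, define the ramps
$$\psi_k(p)=\max\{-2,\min\{2,\,4(Kp-k)+2\}\}.$$
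For a probability vector $q\in\mathbb R^{K+2}$, put
$$g_q(p)=p/G+\langle q,\psi(p)\rangle .$$
Let $u_q$ be the inverse of $g_q$, extended by $0$ to the left of $g_q(0)$ and by $1$ to the right of $g_q(1)$.

**Lemma 3.** Each $u_q$ lies in $\mathcal S_G$, equals $0$ on $(-\infty,-2]$, and equals $1$ on $[3,\infty)$. If $p=u_q(z)$, then
$$(p-y)(g_q(p)-z)\le0\qquad\text{for all }y\in[0,1].\tag{2}$$

The next lemma is our form of the idea in [1]. Note that the perturbation $e$ in (3) is arbitrary, and in particular it may depend on $p$.

**Lemma 4.** For each $\sigma\in\mathcal S_G$ there is a probability vector $q^\sigma$ with the following properties. Write $g^\sigma=g_{q^\sigma}$ and $u^\sigma=u_{q^\sigma}$. Then $g^\sigma$ takes values in $[-2,2]$, and for all $p,y\in[0,1]$, $z\in[-1,1]$ and $e\in\mathbb R$,
$$(p-\sigma(z))^2\le2G\,(p-\sigma(z))\,(g^\sigma(p)-z-e)+G^2e^2+\frac{10G}K,\tag{3}$$
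$$\ell_\sigma(g^\sigma(p),y)-\ell_\sigma(z,y)\le(p-y)(g^\sigma(p)-z)-\frac{(p-u^\sigma(z))^2}{2G}+\frac3K.\tag{4}$$

Algorithm 1 runs gradient descent on $w$, using the matching loss of the current link, and exponential weights on $q$. Both learners see only noisy running sums. The noise in $w_t$ has a large norm, but it moves the index of a fresh point by only $\tilde O(\eta/\epsilon)$. By (3), we pay only the square of this amount.

> **Algorithm 1: DP one-pass SIM learner**
>
> **Input:** $D$, $G$, and $\eta=\min\{\sqrt{L/n},\,(GL^2\tau^2n)^{-1/3}\}$.
>
> For $t=1,\dots,n$:
> 1. Set $w_t=-\eta\sum_{I\in\mathcal I(t-1)}A_I$ and $q_t=\mathrm{softmax}\big(\eta\sum_{I\in\mathcal I(t-1)}C_I\big)$.
> 2. Let $h_t(x)=u_{q_t}(\langle w_t,x\rangle)$ and $p_t=h_t(x_t)$.
> 3. Let $a_t=(p_t-y_t)x_t$ and $b_t=(p_t-y_t)\psi(p_t)$.
> 4. For each dyadic interval $I$ ending at $t$, release $A_I=\sum_{s\in I}a_s+\mathcal N(0,\tau^2I_d)$ and $C_I=\mathrm{Tree}(\sum_{s\in I}b_s)$.
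>
> **Return** $\hat h=h_t$ for a uniformly random $t$.

**Theorem 1.** Algorithm 1 is $(\epsilon,\delta)$-DP, even if all of $h_1,\dots,h_n$ are published. It runs in time $\tilde O(nd+n^{3/2})$. Under Assumption 1,
$$\mathbb EL_{\mathcal P}(\hat h)-\min_hL_{\mathcal P}(h)\le O\Big(G\sqrt{\frac{\log n}n}+\frac{G^{4/3}\log^{7/3}n\,\log^{1/3}\frac1\delta}{(n\epsilon)^{2/3}}\Big)+2G^2M^2 .$$

**Remark 1.** For $M=0$, this is the dimension-free rate that [1] obtains with a known link. As in [1], the output weight vector may leave the unit ball. Without privacy, we may set $\tau=0$ and update $w_t$ by projected gradient descent on the unit ball, which obeys the same regret bound. The output then belongs to the model class, and its excess risk is $O(G\sqrt{\log n/n})$. Up to logarithms, this is the square of the dimension-free bound in [5].

### B. Misspecified Model

We now let $\mathcal P$ be arbitrary. Following [6], we seek a single release from which an analyst holding any link $\sigma$ can compute a predictor $f_\sigma$ with small $\mathrm{Reg}_\sigma$. We first treat $\sigma\in\mathcal S_\beta$ for a fixed $\beta\in[1,\sqrt n]$, and we build $g_q$ and $u_q$ with $G=\beta$.

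The analysis of Algorithm 1 no longer suffices, because the mean residual $p-\mathbb E[y|x]$ that multiplies the noise need not be small. For the weights, the negative term in (4) absorbs most of the noise, and a Gaussian width bound handles the rest. For the link, we use the fact that the problem is one-dimensional once $w$ is fixed. A small batch then predicts the update of every candidate link at once, and we arrange to pay only the square of the prediction error.

Let $z_i=-2+i/K$ for $0\le i\le5K$, and let $[z]$ be the grid point nearest to $z$. The *summary* of $w$ is the pair $F=(F^0,F^1)$ given by
$$F^0_i=\mathbb E_{\mathcal P}\mathbf 1\{[\langle w,x\rangle]\le z_i\},\qquad F^1_i=\mathbb E_{\mathcal P}\,y\,\mathbf 1\{[\langle w,x\rangle]\le z_i\}.$$
To form its *private summary* on a batch of size $B$, replace the expectations by sums over the batch, apply $\mathrm{Tree}$ to both vectors, and divide by $B$. With $F^0_{-1}=F^1_{-1}=0$, define
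$$c(q;F)=\sum_i\big(u_q(z_i)(F^0_i-F^0_{i-1})-(F^1_i-F^1_{i-1})\big)\,\psi(u_q(z_i)).$$
This map is linear in $F$. For the true summary it equals $\mathbb E_{\mathcal P}[(p-y)\psi(p)]$, where $p=u_q([\langle w,x\rangle])$.

The parameters are
$$\alpha_\beta=\frac1{\sqrt n}+\beta^{1/3}\Big(\frac\tau n\Big)^{2/3},\qquad T=\max\Big\{2,\Big\lfloor\frac\beta{2\alpha_\beta}\Big\rfloor\Big\},\qquad B=\Big\lfloor\frac n{2T}\Big\rfloor,$$
$$\eta=\frac1{4\beta},\qquad\omega^2=\frac LB+\frac{L^2\tau^2}{B^2},\qquad\kappa=\frac{\sqrt{L/T}}\omega .$$
Note that $T\le n/2$. Below, $\mathrm{avg}$ denotes an average over the indicated indices.

> **Algorithm 2: DP omnipredictor at scale $\beta$**
>
> Take disjoint batches $D_1,D_1',\dots,D_T,D_T'$ of size $B$. Let $\pi_1$ be uniform.
>
> For $t=1,\dots,T$:
> 1. Set $w_t=-\eta\sum_{I\in\mathcal I(t-1)}A_I$, and release its private summary $\hat F_t$ on $D_t$.
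> 2. For $j=1,\dots,n$, set $q_{t,j}\propto\pi_t\exp\big(\frac{2\kappa}j\sum_{i<j}\hat c_{t,i}\big)$ coordinatewise. Let $\hat c_{t,j}$ be $c(q_{t,j};\hat F_t)$ with its entries clipped to $[-2,2]$.
> 3. Let $p_{t,j}(x)=u_{q_{t,j}}([\langle w_t,x\rangle])$ and $\bar p_t=\mathrm{avg}_j\,p_{t,j}$.
> 4. Release the private summary $\hat F_t'$ of $w_t$ on $D_t'$. Set $\pi_{t+1}\propto\pi_t\exp\big(\kappa\,\mathrm{avg}_j\,c(q_{t,j};\hat F'_t)\big)$.
> 5. Let $\hat a_t=\frac1B\sum_{(x,y)\in D_t'}(\bar p_t(x)-y)x$. For each dyadic $I$ ending at $t$, release $A_I=\sum_{s\in I}\hat a_s+\mathcal N(0,(\tau/B)^2I_d)$.
>
> **Return** $\{p_{t,j}\}$. For a link $\sigma\in\mathcal S_\beta$, the analyst uses $f_\sigma(x)=\mathrm{avg}_{t,j}\,g^\sigma(p_{t,j}(x))$.

**Theorem 2.** Algorithm 2 is $(\epsilon,\delta)$-DP and runs in time polynomial in $n$ and $d$. For every $\mathcal P$,
$$\mathbb E\sup_{\sigma\in\mathcal S_\beta}\max\{\mathrm{Reg}_\sigma(f_\sigma),0\}\le O(L^2\alpha_\beta).$$

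**Corollary 1.** Run Algorithm 2 for every $\beta\in\{1,2,4,\dots\}$ with $\beta\le\sqrt{n\epsilon}$. The joint release is $(\epsilon,\delta)$-DP. With probability at least $9/10$, for all $G\in[1,\infty]$ and all $\sigma\in\mathcal S_G$ simultaneously, post-processing gives a predictor $f_\sigma$ with
$$\mathrm{Reg}_\sigma(f_\sigma)\le\tilde O\Big(\frac1{\sqrt n}+\min\Big\{\frac{G^{1/3}}{(n\epsilon)^{2/3}},\frac1{\sqrt{n\epsilon}}\Big\}\Big).$$

**Remark 2.** Our predictions lie in $[-2,2]$, whereas [6] requires $[-1,1]$. To meet that requirement, redefine the link as $0$ below $-1$ and $1$ above $1$. Clipping then never increases the loss, so the case $G=\infty$ gives error $\tilde O((n\epsilon)^{-1/2})$. With $\tau=0$ and $\beta=\sqrt n$, the same argument gives $\tilde O(n^{-1/2})$. Hence $\tilde O(\alpha^{-2})$ samples suffice for a multi-index omnipredictor with error $\alpha$, without the bi-Lipschitz assumption of [6].

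### C. Lower Bounds

The matching lower bound adapts the linear regression instances of [3], [15]. We include it to verify the dependence on $G$ in the well-specified model.

**Theorem 3.** Let $1\le G\le\sqrt{n\epsilon}$, $\delta\le\epsilon$ and $d\ge16G\sqrt n$. Let $\sigma(z)=\max\{0,\min\{1,\frac12+Gz\}\}$. For every $(\epsilon,\delta)$-DP algorithm with arbitrary output $\hat h$, there is a SIM with link $\sigma$ such that
$$\mathbb EL_{\mathcal P}(\hat h)-\min_hL_{\mathcal P}(h)\ge\Omega\Big(\frac G{\sqrt n}+\frac{G^{4/3}}{(n\epsilon)^{2/3}}\Big).$$
Likewise, every $(\epsilon,\delta)$-DP predictor $\hat f$ has $\mathbb E\,\mathrm{Reg}_\sigma(\hat f)\ge\Omega\big(\frac1{\sqrt n}+\frac{G^{1/3}}{(n\epsilon)^{2/3}}\big)$ on some such SIM.

The classes $\mathcal S_G$ are nested, so the case $G=\sqrt{n\epsilon}$ shows that Corollary 1 is also tight for all larger $G$.

## V. Extension to Two-layer Networks with an Unknown Output Activation

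Following [1], [26], we replace the hidden layer by a linear function of a fixed feature map.

**Corollary 2.** Let $\mathbb E[y|x]=\sigma(f(x))$ with unknown $\sigma\in\mathcal S_G$. Let $\chi$ be a known feature map with $\|\chi(x)\|_2\le1$. Suppose $|f(x)-\langle w^*,\chi(x)\rangle|\le M$ on the support of $\mathcal P$, where $\|w^*\|_2\le W$ for a known $W\ge\max\{1,M\}$. Then Algorithm 1, run on the pairs $(\chi(x_i),y_i)$ with parameter $2GW$, is $(\epsilon,\delta)$-DP and has expected excess risk at most
$$\tilde O\Big(\frac{GW}{\sqrt n}+\frac{(GW)^{4/3}}{(n\epsilon)^{2/3}}\Big)+2G^2M^2.$$

**Remark 3.** For a known link and constant $G,W$, the dimension-free bound in [1, Theorem 7] is $\tilde O((n\epsilon)^{-1/2}+M+M^2)$. The exponent $2/3$ is lost there because $w^*$ no longer minimizes the surrogate. Inequality (3) does not need that property.

For example, let $f$ be a combination of $k$ sigmoid units, where the inputs, the hidden weight vectors and the vector of output weights have unit norm. By [26], as restated in [1], there is a constant $C$ such that each $\alpha_0\in(0,1)$ admits a feature map with $M=\sqrt k\alpha_0$ and $W=(\sqrt k/\alpha_0)^C$. Take $\alpha_0=\sqrt\alpha/(2G\sqrt k)$. Then error $\alpha$ is reached with
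$$n=\tilde O\big(G^2(2Gk/\sqrt\alpha)^{2C}(\alpha^{-2}+\alpha^{-3/2}/\epsilon)\big).$$

## VI. Conclusion

We determined the dimension-free minimax rate for privately learning monotone Lipschitz single-index models, up to logarithmic factors. It equals the rate for a known link and is attained in one pass. For misspecified models, one private release serves all matching losses at the optimal rate for each Lipschitz class. Two questions remain open. We do not know whether the low-rank privacy term of [1] can be attained efficiently with an unknown link, and we have not treated pure DP.

## References

[1] H. Shen, C.-L. Wang, Z. Xiang, Y. Ying, D. Wang. Differentially private non-convex learning for multi-layer neural networks. arXiv:2310.08425, 2023.

[2] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.

[3] R. Arora, R. Bassily, C. Guzmán, M. Menart, E. Ullah. Differentially private generalized linear models revisited. NeurIPS, 2022.

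[4] A. T. Kalai, R. Sastry. The Isotron algorithm: High-dimensional isotonic regression. COLT, 2009.

[5] S. Kakade, A. T. Kalai, V. Kanade, O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. NeurIPS, 2011.

[6] L. Hu, K. Tian, C. Yang. Omnipredicting single-index models with multi-index models. arXiv:2411.13083, 2024.

[7] P. Gopalan, A. T. Kalai, O. Reingold, V. Sharan, U. Wieder. Omnipredictors. ITCS, 2022.

[8] P. Gopalan, L. Hu, M. P. Kim, O. Reingold, U. Wieder. Loss minimization through the lens of outcome indistinguishability. ITCS, 2023.

[9] P. Okoroafor, R. Kleinberg, M. P. Kim. Near-optimal algorithms for omniprediction. FOCS, 2025.

[10] M. Bateni, Z. Hadizadeh, M. Hajiaghayi, M. JafariRaviz, S. Taherijam. Omniprediction with the minimum number of linear scores. arXiv:2611.30625, 2026.

[11] P. Jain, A. Thakurta. (Near) dimension independent risk bounds for differentially private learning. ICML, 2014.

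[12] S. Song, T. Steinke, O. Thakkar, A. Thakurta. Evading the curse of dimensionality in unconstrained private GLMs. AISTATS, 2021.

[13] B. Lee, C. Park, J. Ahn. Optimal differentially private kernel learning with random projection. arXiv:2507.17544, 2025.

[14] A. Rakhlin, K. Sridharan, A. Tewari. Online learning via sequential complexities. JMLR, 2015.

[15] O. Shamir. The sample complexity of learning linear predictors with the squared loss. JMLR, 2015.

[16] S. Acharyya, J. Ghosh. Parameter estimation of generalized linear models without assuming their link function. AISTATS, 2015.

[17] V. Vovk, A. Takemura, G. Shafer. Defensive forecasting. AISTATS, 2005.

[18] C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC, 2010.

[19] T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. ACM TISSEC, 2011.

[20] A. Smith, A. Thakurta. (Nearly) optimal algorithms for private online learning in full-information and bandit settings. NeurIPS, 2013.

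[21] P. Kairouz, B. McMahan, S. Song, O. Thakkar, A. Thakurta, Z. Xu. Practical and private (deep) learning without sampling or shuffling. ICML, 2021.

[22] A. Koloskova, R. McKenna, Z. Charles, K. Rush, B. McMahan. Gradient descent with linearly correlated noise: Theory and applications to differential privacy. NeurIPS, 2023.

[23] A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. SIAM J. Optim., 2004.

[24] L. Xiao. Dual averaging methods for regularized stochastic learning and online optimization. JMLR, 2010.

[25] M. Bun, T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC, 2016.

[26] S. Goel, A. Klivans. Learning neural networks with two nonlinear layers in polynomial time. COLT, 2019.

## Appendix A. Omitted Proofs in Section IV-A

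**Proof of Lemma 3.** The ramps are continuous and non-decreasing, so $g_q$ is continuous with slope at least $1/G$. Hence $u_q\in\mathcal S_G$. The two constant ranges follow from $g_q(0)\ge-2$ and $g_q(1)\le3$.

If $z\in[g_q(0),g_q(1)]$, the second factor in (2) vanishes. If $z>g_q(1)$, then $p=1\ge y$ and the second factor is negative. If $z<g_q(0)$, then $p=0\le y$ and the second factor is positive. ∎

**Proof of Lemma 4.** Let $\bar\sigma=\sigma$ on $[-1,1]$. Put $\bar\sigma(z)=\min\{1,\sigma(1)+G(z-1)\}$ for $z>1$, and $\bar\sigma(z)=\max\{0,\sigma(-1)+G(z+1)\}$ for $z<-1$. Then $\bar\sigma\in\mathcal S_G$, $\bar\sigma(-2)=0$ and $\bar\sigma(2)=1$. Moreover, $\bar\sigma\ge\sigma$ on $[1,\infty)$ and $\bar\sigma\le\sigma$ on $(-\infty,-1]$.

For $j=0,\dots,K$, choose $\theta_j\in[-2,2]$ with $\bar\sigma(\theta_j)=j/K$. Since $\theta_j-\theta_{j-1}\ge1/(GK)$, the numbers $r_j=\theta_j-j/(GK)$ are non-decreasing and lie in $[-2,2]$. Set $r_{-1}=-2$, $r_{K+1}=2$ and $q^\sigma_k=(r_k-r_{k-1})/4$. This is a probability vector, and
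$$\langle q^\sigma,\psi(j/K)\rangle=-2+4\sum_{k\le j}q_k^\sigma=r_j .$$
Hence $g^\sigma(j/K)=\theta_j$, and $g^\sigma$ takes values in $[-2,2]$. The monotone functions $u^\sigma$ and $\bar\sigma$ both equal $j/K$ at $\theta_j$, so $\|u^\sigma-\bar\sigma\|_\infty\le1/K$.

To prove (3), let $p^\circ=u^\sigma(z)$. The slope bound gives $(p-p^\circ)(g^\sigma(p)-g^\sigma(p^\circ))\ge(p-p^\circ)^2/G$. Inequality (2), with $p$ in the role of $y$, gives $(p-p^\circ)(g^\sigma(p^\circ)-z)\ge0$. Add these, and use $|p^\circ-\sigma(z)|\le1/K$ and $|g^\sigma(p)-z|\le3$:
$$(p-\sigma(z))(g^\sigma(p)-z)\ge\frac{(p-p^\circ)^2}G-\frac3K\ge\frac{(p-\sigma(z))^2}G-\frac5K .$$
Combine this with $(p-\sigma(z))e\le\frac{(p-\sigma(z))^2}{2G}+\frac{Ge^2}2$ and multiply by $2G$.

To prove (4), let $z'=g^\sigma(p)$, so that $u^\sigma(z')=p$. Then
$$\int_z^{z'}(\sigma-y)\le\int_z^{z'}(\bar\sigma-y)\le\int_z^{z'}(u^\sigma-y)+\frac3K=(p-y)(z'-z)-\int_z^{z'}(p-u^\sigma)+\frac3K .$$
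Now apply (1) to $u^\sigma$. ∎

**Proof of Theorem 1.** *Privacy.* Suppose record $i$ changes. Once the earlier releases are fixed, so are the predictors $h_s$ that enter the current release. Hence only the terms $a_i$ and $b_i$ can differ, and they occur in at most $L$ intervals.

The vector $a_i$ changes by at most $2$. As $k$ grows, $\psi_k(p)$ decreases from $2$ to $-2$, so the increments of $b_i$ have $\ell_1$-norm at most $6$ and change by at most $12$. Lemma 1 therefore applies with $\Delta^2\le L(4+144L)\le148L^2$. Each step takes time $\tilde O(d+K)$.

*Utility.* Define the virtual iterates $\bar w_t=-\eta\sum_{s<t}a_s$ and $\bar q_t=\mathrm{softmax}(\eta\sum_{s<t}b_s)$, and let
$$e_t=\langle w_t-\bar w_t,x_t\rangle+\langle\bar q_t-q_t,\psi(p_t)\rangle .$$
Since $g^\sigma-g_{q_t}=\langle q^\sigma-q_t,\psi\rangle$, we have
$$g^\sigma(p_t)-\langle w^*,x_t\rangle-e_t=\big(g_{q_t}(p_t)-\langle w_t,x_t\rangle\big)+\langle q^\sigma-\bar q_t,\psi(p_t)\rangle+\langle\bar w_t-w^*,x_t\rangle .$$
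Multiply by $p_t-y_t$ and sum over $t$. Apply (2), Lemma 2(b) and Lemma 2(a) to the three terms, in that order. On every sample path,
$$\sum_t(p_t-y_t)\big(g^\sigma(p_t)-\langle w^*,x_t\rangle-e_t\big)\le\frac{2L}\eta+\frac52\eta n.\tag{5}$$

The quantities $p_t$ and $e_t$ are functions of $x_t$, the earlier records and the noise. After taking expectations in (5), we may therefore replace $y_t$ by $\mu_t=\sigma(f(x_t))$. Apply (3) with $z=f(x_t)$ and $e=e_t+\langle w^*,x_t\rangle-f(x_t)$. This gives
$$\mathrm{avg}_t\,\mathbb E(p_t-\mu_t)^2\le\frac{4GL}{\eta n}+5G\eta+\frac{10G}K+2G^2\,\mathrm{avg}_t\,\mathbb Ee_t^2+2G^2M^2.\tag{6}$$

It remains to bound $e_t$. The vector $w_t-\bar w_t$ is a centered isotropic Gaussian, independent of the data, with coordinate variance at most $\eta^2L\tau^2$. The arguments of the two softmax maps differ by a centered Gaussian vector in $\mathbb R^{K+2}$ with coordinate variances at most $\eta^2L^2\tau^2$. Its squared maximum norm has mean $O(\eta^2L^3\tau^2)$. Lemma 2(c) and $\|\psi\|_\infty\le2$ now give $\mathbb Ee_t^2=O(\eta^2L^3\tau^2)$.

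With the stated $\eta$, the right side of (6) is
$$O\big(G\sqrt{L/n}+G^{4/3}L^{5/3}(\tau/n)^{2/3}\big)+2G^2M^2 .$$
Finally, $h_t$ is independent of $x_t$, so the left side of (6) equals $\mathbb E\|\hat h-\sigma\circ f\|_{\mathcal P}^2$, which is the expected excess risk. ∎

## Appendix B. Omitted Proofs in Section IV-B

We write $\lesssim$ for inequality up to an absolute constant, and $\Sigma=\mathbb E_{\mathcal P}xx^\top$, so that $\operatorname{tr}\Sigma\le1$. Let $F_t$ be the true summary of $w_t$, and let $c_{t,j}=c(q_{t,j};F_t)$. The first lemma controls the link updates.

**Lemma 5.** Let $E_1=\max\{0,\sup_q\mathrm{avg}_{t,j}\langle c_{t,j},q-q_{t,j}\rangle\}$, where $q$ ranges over probability vectors. Then $\mathbb EE_1\lesssim\omega\sqrt{L/T}$.

*Proof.* *Accuracy of the summaries.* As sequences in $i$, both $u_q(z_i)\psi_k(u_q(z_i))$ and $\psi_k(u_q(z_i))$ are bounded by $2$. Their total variations are at most $6$ and $4$. Summation by parts gives
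$$\|c(q;F)-c(q;F')\|_\infty\le14\|F-F'\|_\infty\quad\text{for all }q.$$
Given the past, each private summary is unbiased. By Hoeffding's inequality and Definition 2, its squared maximum error has mean $O(\omega^2)$. Put $c'_{t,j}=c(q_{t,j};\hat F_t')$ and $\omega_t=\max_j\|c'_{t,j}-\hat c_{t,j}\|_\infty$. Clipping cannot increase the distance to $c_{t,j}\in[-2,2]^{K+2}$, so $\mathbb E\omega_t^2\lesssim\omega^2$.

*Inner loop.* Fix $t$ and drop it from the notation. Let $\Phi_0=0$ and
$$\Phi_j=\max_q\Big\{2\kappa\sum_{i\le j}\langle\hat c_i,q\rangle-j\,\mathrm{KL}(q\|\pi)\Big\},\qquad H_j(q)=2\kappa\sum_{i<j}\langle\hat c_i,q\rangle-j\,\mathrm{KL}(q\|\pi).$$
The definition of $q_j$ gives $H_j(q)=H_j(q_j)-j\,\mathrm{KL}(q\|q_j)$. Also, $H_j(q_j)\le\Phi_{j-1}-\mathrm{KL}(q_j\|\pi)$. By Pinsker's inequality and $\|\hat c_j\|_\infty\le2$,
$$\Phi_j=\max_q\{H_j(q)+2\kappa\langle\hat c_j,q\rangle\}\le\Phi_{j-1}-\mathrm{KL}(q_j\|\pi)+2\kappa\langle\hat c_j,q_j\rangle+\frac{8\kappa^2}j .$$
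Sum over $j\le n$ and use $\sum_{j\le n}1/j\le L$. For every $q$,
$$\mathrm{avg}_j\langle\hat c_j,q-q_j\rangle\le\frac{\mathrm{KL}(q\|\pi)-\mathrm{avg}_j\mathrm{KL}(q_j\|\pi)}{2\kappa}+\frac{4\kappa L}n.\tag{7}$$

*Outer loop.* Take $q=\pi_{t+1}$ in (7). Replacing $\hat c_{t,j}$ by $c'_{t,j}$ costs at most
$$\omega_t\big(\|\pi_{t+1}-\pi_t\|_1+\mathrm{avg}_j\|q_{t,j}-\pi_t\|_1\big).$$
Pinsker's inequality gives $\omega_t\|q-\pi_t\|_1\le\frac1{2\kappa}\mathrm{KL}(q\|\pi_t)+\kappa\omega_t^2$ for every $q$. Therefore
$$\mathrm{avg}_j\langle c'_{t,j},\pi_{t+1}-q_{t,j}\rangle\le\frac{\mathrm{KL}(\pi_{t+1}\|\pi_t)}\kappa+2\kappa\omega_t^2+\frac{4\kappa L}n .$$
By the definition of $\pi_{t+1}$, for every $q$,
$$\kappa\,\mathrm{avg}_j\langle c'_{t,j},q-\pi_{t+1}\rangle=\mathrm{KL}(q\|\pi_t)-\mathrm{KL}(q\|\pi_{t+1})-\mathrm{KL}(\pi_{t+1}\|\pi_t).$$
Combining these and telescoping, we obtain for every $q$
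$$\mathrm{avg}_{t,j}\langle c'_{t,j},q-q_{t,j}\rangle\le\frac L{\kappa T}+2\kappa\,\mathrm{avg}_t\,\omega_t^2+\frac{4\kappa L}n.\tag{8}$$

*Passing to the population.* Define $Z_t\in\mathbb R^{K+2}$ by $\langle Z_t,q\rangle=\mathrm{avg}_j\langle c_{t,j}-c'_{t,j},q-q_{t,j}\rangle$ for all probability vectors $q$. The $q_{t,j}$ are fixed before $\hat F_t'$ is drawn, and $c$ is linear in $F$. Hence $(Z_t)$ is a martingale difference sequence with $\mathbb E\|Z_t\|_\infty^2\lesssim\omega^2$. Lemma 2(b), with $\pi'_t=\mathrm{softmax}(\kappa\sum_{s<t}Z_s)$, gives
$$\sup_q\mathrm{avg}_t\langle Z_t,q\rangle\le\frac L{\kappa T}+\frac\kappa2\mathrm{avg}_t\|Z_t\|_\infty^2+|\mathrm{avg}_t\langle Z_t,\pi_t'\rangle| .$$
The last term has mean $O(\omega/\sqrt T)$, since martingale differences are orthogonal. Add (8) and use $L/n\le\omega^2$. We get $\mathbb EE_1\lesssim\frac L{\kappa T}+\kappa\omega^2+\frac\omega{\sqrt T}\lesssim\omega\sqrt{L/T}$. ∎

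The second lemma lets us treat all links at once.

**Lemma 6.** Let $\xi\sim\mathcal N(0,s_0^2I_d)$ with $s_0\le s$. Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalue greater than $s^2$, and put $X(f)=\langle\mathbb E_{\mathcal P}[fx],(I-\Pi)\xi\rangle$. Then $\mathbb EX(f)^2\le s^4\|f\|_{\mathcal P}^2$, and
$$\mathbb E\sup_{u\in\mathcal S_\beta,\ \|w\|_2\le1}X\big(u(\langle w,\cdot\rangle)\big)\lesssim\beta(Ls^2+n^{-2}).$$

*Proof.* For a unit vector $v$ in the range of $I-\Pi$, Cauchy–Schwarz gives $\langle v,\mathbb E_{\mathcal P}[fx]\rangle\le s\|f\|_{\mathcal P}$. This proves the first claim.

Let $\varphi$ be a fixed $\Lambda$-Lipschitz function on $[-1,1]$, and put $S_\varphi=\sup_wX(\varphi(\langle w,\cdot\rangle))$. In mean square, the increments of this process are at most those of $w\mapsto s^2\Lambda\langle w,\Sigma^{1/2}\gamma\rangle$ with $\gamma\sim\mathcal N(0,I_d)$. The Sudakov–Fernique inequality gives $\mathbb ES_\varphi\le s^2\Lambda$. By Gaussian concentration, $S_\varphi-\mathbb ES_\varphi$ is sub-Gaussian with scale $s^2\|\varphi\|_\infty$. So for any $N$ such functions bounded by $b$,
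$$\mathbb E\max_\varphi S_\varphi\le s^2\big(\Lambda+b\sqrt{2\log N}\big).\tag{9}$$

For $j\ge-1$, let $u_j$ be the piecewise linear interpolant of $u$ on $[-1,1]$ with mesh $2^{-j}$. With $J=\lceil\log_2n\rceil$, write
$$u=u_{-1}+\sum_{j=0}^J(u_j-u_{j-1})+(u-u_J).$$
Since $X$ is linear, we bound the expected supremum of each part separately.

- The function $u_{-1}$ is affine with both coefficients in $[0,1]$. It contributes at most $2s^2$.
- The function $u_j-u_{j-1}$ is a sum of $2^j$ hat functions on disjoint cells, with heights of magnitude at most $\beta2^{-j}$. It lies in the convex hull of the $2^{2^j}$ sums with heights $\pm\beta2^{-j}$, each of which is $\beta$-Lipschitz. By (9), it contributes at most $3\beta s^2$.
- The remainder is bounded by $\beta/n$. It contributes at most $\frac\beta n\mathbb E\,\mathbb E_{\mathcal P}|\langle x,(I-\Pi)\xi\rangle|\le\beta s/n\le\beta(s^2+n^{-2})$. ∎

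**Proof of Theorem 2.** *Privacy.* A record lies in at most one batch. With the earlier releases fixed, it affects one summary, whose two increment vectors each change by at most $2$ in $\ell_1$. It also affects at most $L$ of the vectors $BA_I$, each by at most $2$. Lemma 1 applies with $\Delta^2\le12L$. The running time is polynomial because $T,K\le n$.

*Reduction to two regrets.* Write $\alpha=\alpha_\beta$. Since $\mathrm{Reg}_\sigma(f_\sigma)\le3$, we may assume $\alpha\le1$. Then $\frac\beta{4\alpha}\le T\le\frac{2\beta}\alpha$ and $B\ge\frac n{4T}$.

Fix $\sigma\in\mathcal S_\beta$ and $\|w^*\|_2\le1$, and put
$$p^*=u^\sigma(\langle w^*,\cdot\rangle),\qquad Q=\mathrm{avg}_t\|\bar p_t-p^*\|_{\mathcal P}^2,\qquad a^*=\mathbb E_{\mathcal P}(p^*-y)x .$$
We bound the excess loss by non-negative random variables $E_0,\dots,E_4$ that do not depend on $(\sigma,w^*)$. Let
$$a_t=\mathbb E_{\mathcal P}(\bar p_t-y)x,\qquad m_t=\mathrm{avg}_j\,\mathbb E_{\mathcal P}(p_{t,j}-y)g_{q_{t,j}}(p_{t,j}),$$
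and let $\hat m_t$ be the empirical version of $m_t$ on $D_t'$. Convexity of $\ell_\sigma$, inequality (4) and Jensen's inequality give
$$\mathbb E_{\mathcal P}\big[\ell_\sigma(f_\sigma,y)-\ell_\sigma(\langle w^*,x\rangle,y)\big]\le\mathrm{avg}_{t,j}\langle c_{t,j},q^\sigma-q_{t,j}\rangle+\mathrm{avg}_t\big(m_t-\langle a_t,w^*\rangle\big)-\frac Q{2\beta}+\frac3K .$$

Rounding moves a point of $[-2,3]$ by at most $1/K$, and outside this interval it does not change the value of $u_q$. So (2) gives $\hat m_t\le\langle\hat a_t,w_t\rangle+1/K$. The excess loss is therefore at most
$$E_0+E_1+\mathrm{avg}_t\langle\hat a_t,w_t-w^*\rangle-\frac Q{2\beta}+\frac4K,\tag{10}$$
where $E_0=|\mathrm{avg}_t(m_t-\hat m_t)|+\|\mathrm{avg}_t(a_t-\hat a_t)\|_2$. Both are averages of martingale differences with second moments $O(1/B)$, so $\mathbb EE_0\lesssim n^{-1/2}$.

*The weight regret.* Let $\bar w_t=-\eta\sum_{r<t}\hat a_r$, $\xi_t=w_t-\bar w_t$ and $\xi=\mathrm{avg}_t\,\xi_t$. Each of $\xi_t$ and $\xi$ is a centered isotropic Gaussian with coordinate variance at most $s^2:=\eta^2L\tau^2/B^2$. Jointly, they are independent of the data.

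Take $\Pi$ and $X$ from Lemma 6. Since $\operatorname{tr}\Sigma\le1$, the rank of $\Pi$ is at most $s^{-2}$, so $\mathbb E\|\Pi\xi\|_2^2\le1$. We move this part of the noise into the comparator by setting
$$v=w^*-\Pi\xi,\qquad\xi_t'=\xi_t-\Pi\xi,\qquad R=1+\|\Pi\xi\|_2 .$$
Then $\|v\|_2\le R$, $\mathbb ER^2\le4$, $\mathbb E\,\xi_t'^\top\Sigma\xi'_t\le4s^2$ and $\mathrm{avg}_t\,\xi'_t=(I-\Pi)\xi$. Since $w_t-w^*=\bar w_t-v+\xi_t'$,
$$\mathrm{avg}_t\langle\hat a_t,w_t-w^*\rangle=\mathrm{avg}_t\langle\hat a_t,\bar w_t-v\rangle+\mathrm{avg}_t\langle\hat a_t-a^*,\xi'_t\rangle+X(p^*-y).\tag{11}$$

For the first term of (11), let $\hat a=\mathrm{avg}_t\,\hat a_t$. Since $\|a_t-a^*\|_2\le\|\bar p_t-p^*\|_{\mathcal P}$,
$$\mathrm{avg}_t\|\hat a_t\|_2^2-\|\hat a\|_2^2\le\mathrm{avg}_t\|\hat a_t-a^*\|_2^2\le2Q+2\,\mathrm{avg}_t\|\hat a_t-a_t\|_2^2 .$$
By the identity in Lemma 2(a) and $T\ge2$, the first term is at most
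$$\eta Q+\eta\,\mathrm{avg}_t\|\hat a_t-a_t\|_2^2-\frac{\eta T}4\|\hat a\|_2^2+R\|\hat a\|_2\le\frac Q{4\beta}+E_2,$$
where $E_2=\eta\,\mathrm{avg}_t\|\hat a_t-a_t\|_2^2+R^2/(\eta T)$. We have $\mathbb EE_2\lesssim\frac1{\beta B}+\frac\beta T$.

For the second term, note that
$$\langle a_t-a^*,\xi_t'\rangle=\mathbb E_{\mathcal P}\big[(\bar p_t-p^*)\langle x,\xi_t'\rangle\big]\le\frac{\|\bar p_t-p^*\|^2_{\mathcal P}}{4\beta}+\beta\,\xi_t'^\top\Sigma\xi'_t .$$
So the second term is at most $\frac Q{4\beta}+E_3$, where
$$E_3=\mathrm{avg}_t\big(\beta\,\xi_t'^\top\Sigma\xi'_t+|\langle\hat a_t-a_t,\xi'_t\rangle|\big).$$
Condition on all the noise and on the batches preceding $D_t'$. Then $\langle\hat a_t-a_t,\xi'_t\rangle$ has second moment at most $\xi_t'^\top\Sigma\xi_t'/B$. Hence $\mathbb EE_3\lesssim\beta s^2+s/\sqrt B\lesssim\beta s^2+\frac1{\beta B}$.

The third term is at most $E_4=|X(y)|+\sup_{u,w}X(u(\langle w,\cdot\rangle))$, because $u^\sigma\in\mathcal S_\beta$. This variable is non-negative since $0\in\mathcal S_\beta$. Lemma 6 gives $\mathbb EE_4\lesssim\beta(Ls^2+n^{-2})$.

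*Collecting terms.* The multiples of $Q$ cancel in (10). Thus $\mathrm{Reg}_\sigma(f_\sigma)\le E_0+\dots+E_4+4/K$ for all $\sigma\in\mathcal S_\beta$. By Lemma 5, the mean of this bound is at most a constant times
$$\frac1{\sqrt n}+\omega\sqrt{\frac LT}+\frac\beta T+\frac1{\beta B}+L\beta s^2 .$$
We have $\beta/T\le4\alpha$. Using $\alpha^2\ge1/n$ and $\alpha^3\ge\beta\tau^2/n^2$, we also get
$$\frac1{\beta B}\lesssim\frac1{\alpha n}\le\alpha,\qquad\beta s^2\lesssim\frac{L\beta\tau^2}{\alpha^2n^2}\le L\alpha,\qquad\omega\sqrt{\frac LT}\lesssim L^{3/2}\Big(\frac1{\sqrt n}+\frac\tau n\sqrt{\frac\beta\alpha}\Big)\lesssim L^{3/2}\alpha .$$
This proves the theorem. ∎

**Proof of Corollary 1.** There are at most $L$ runs, so Lemma 1 applies to all of them together with $\Delta^2\le12L^2$. By Theorem 2, Markov's inequality and a union bound, with probability at least $9/10$ every run satisfies $\sup_{\sigma\in\mathcal S_\beta}\mathrm{Reg}_\sigma(f_\sigma)\lesssim L^3\alpha_\beta$.

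Let $\beta_0>\sqrt{n\epsilon}/2$ be the largest scale. If $G\le\beta_0$, use the scale $\beta\in[G,2G)$. Here the minimum in the statement is attained by its first term, and the claim follows.

If $G>\beta_0$, the minimum is of order $(n\epsilon)^{-1/2}$. Let $\sigma'(z)=\beta_0\int_0^{1/\beta_0}\sigma(z+s)\,ds$. Then $\sigma'\in\mathcal S_{\beta_0}$ and $\int_{\mathbb R}|\sigma'-\sigma|\le1/\beta_0$. Using the predictor $f_{\sigma'}$ from scale $\beta_0$, we obtain
$$\mathrm{Reg}_\sigma(f_{\sigma'})\le\mathrm{Reg}_{\sigma'}(f_{\sigma'})+1/\beta_0=\tilde O\big((n\epsilon)^{-1/2}\big).\qquad∎$$

## Appendix C. Omitted Proofs in Sections IV-C and V

**Proof of Theorem 3.** Put
$$b=\min\Big\{\frac14,\ \max\Big\{\Big(\frac G{8\sqrt n}\Big)^{1/2},\Big(\frac{G^2}{16n\epsilon}\Big)^{1/3}\Big\}\Big\},\qquad k=\Big\lfloor\frac{G^2}{b^2}\Big\rfloor .$$
Then $G^2/(2b^2)\le k\le16G\sqrt n\le d$. For $\nu\in\{\pm1\}^k$, let $x$ be uniform on the basis vectors $\mathbf e_1,\dots,\mathbf e_k$. Given $x=\mathbf e_j$, let $y$ be Bernoulli with mean $\frac12+b\nu_j$. This is a SIM with link $\sigma$ and $w^*=(b/G)\nu$, and $\|w^*\|_2\le1$.

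Let $\nu,\nu'$ differ in one coordinate, and let $\mathrm{TV}$ be the total variation distance between the corresponding output laws. We bound it in two ways.

- One sample has KL divergence at most $16b^2/k$. Pinsker's inequality gives $\mathrm{TV}\le\sqrt{8nb^2/k}\le4b^2\sqrt n/G$.
- The two datasets can be coupled to differ in $2bn/k$ records on average. Each replaced record moves the output law by at most $1-e^{-\epsilon}+\delta\le2\epsilon$. So $\mathrm{TV}\le8b^3n\epsilon/G^2$.

By the choice of $b$, one of these bounds is at most $1/2$. For uniform $\nu$ and each $j$, the sign of $\hat h(\mathbf e_j)-\frac12$ therefore differs from $\nu_j$ with probability at least $1/4$. In that event, the squared error at $\mathbf e_j$ is at least $b^2$. So the average excess risk is at least $b^2/4$, which has the stated order because $G\le\sqrt{n\epsilon}$.

For the second claim, (1) gives $\mathrm{Reg}_\sigma(\hat f)\ge\frac1{2G}\|\sigma\circ\hat f-\sigma(\langle w^*,\cdot\rangle)\|^2_{\mathcal P}$ on these distributions. Apply the first claim to $\hat h=\sigma\circ\hat f$. ∎

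**Proof of Corollary 2.** The feature map is applied record by record, so privacy is unchanged. Since $|f|\le W+M\le2W$, the function $f/(2W)$ takes values in $[-1,1]$. It is within $M/(2W)$ of $\langle w^*/(2W),\chi(\cdot)\rangle$, and the link $z\mapsto\sigma(2Wz)$ lies in $\mathcal S_{2GW}$. The proof of Theorem 1 now applies with $\chi(x_t)$ in place of $x_t$ in $a_t$ and in every inner product. ∎
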